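# Pessimism at Every Level: The Optimal Regret of Structured Bandits up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

For structured bandits with a finite hypothesis class, the optimal regret is known to first order: it is $c(f)\ln n+o(\ln n)$. Jun and Zhang found a class in which an arm that the first-order theory ignores must still be pulled about $\ln\ln n$ times. We show that this is the second step of a finite hierarchy, and we compute the hierarchy. With Gaussian rewards and a known horizon, the optimal regret is
$$c_1(f)\ln n+c_2(f)\ln\ln n+c_3(f)\ln\ln\ln n+\dots+O(1).$$
Each coefficient is the value of a linear program, and every finite sequence of positive coefficients occurs. One algorithm attains the expansion on all instances at once. Any algorithm that beats it by a large amount $y$ on one instance loses $e^{\Omega(y)}$ on another. The $O(1)$ remainder holds under a regularity condition, which is met by almost every class with any prescribed pattern of equal means. For every other class we determine the expansion up to the first irregular level.

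## 1 Introduction

In a structured bandit, the learner is told a class $\mathcal F$ of candidate mean-reward vectors. One of them, $f$, generates the rewards, and the learner wants small regret over $n$ rounds. The classical theory [2, 3] shows that the best possible regret is $c(f)\ln n+o(\ln n)$. Here $c(f)$ is the value of the Graves–Lai linear program, whose solution says how often each arm should be explored. The arms it uses are called informative. Many algorithms attain this leading term [4–7].

Jun and Zhang [1] looked inside the remainder for finite classes. Their algorithm CROP follows the allocation of a pessimistic hypothesis and matches the leading term up to a constant factor. Its regret bound also has a $\ln\ln n$ term, which arises when two hypotheses agree on the best arm but disagree on how to explore. They proved on an example that some noninformative arm needs $\Omega(\ln\ln n)$ pulls, and they left the optimal treatment of such arms open. This leads to a basic question: *what is the optimal regret, counting every term that grows with $n$?*

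Our answer is
$$\Phi_n(f)=c_1(f)\ln n+c_2(f)\ln\ln n+\dots+c_m(f)\underbrace{\ln\cdots\ln}_{m\text{ times}}n, \tag{1}$$
where $m$ is less than the number of arms. The reason is that exploration can itself be a mistake. Before spending $n$ pulls on one arm, the learner needs $\ln n$ nats of evidence against the hypotheses under which those pulls are wasted. Before spending $\ln n$ pulls on that evidence, it needs $\ln\ln n$ nats against the hypotheses under which the evidence could be bought more cheaply. The argument then repeats.

We prove the following.

- For every finite class, the optimal regret at each instance is well defined up to $O(1)$ (Proposition 1).
- For regular classes it equals $\Phi_n(f)+O(1)$. For all other classes, the terms of (1) are exact up to and including the first irregular level (Theorem 5). The upper bound comes from an explicit algorithm, PEEL (Theorem 4), and the lower bound covers all algorithms (Theorem 7).
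- Every length $m$ and all positive coefficients occur (Proposition 6).
- The hierarchy also determines how often an optimal algorithm pulls the noninformative arms (Corollary 8).

Related work and the deferred proofs are in the appendix.

## 2 Problem definition and preliminaries

There are $K\ge2$ arms and a finite class $\mathcal F\subset\mathbb R^K$ with $|\mathcal F|\ge2$. Under $f\in\mathcal F$, pulling arm $a$ returns $f(a)$ plus independent standard Gaussian noise. As in [1], each $f$ has a unique best arm $a^*(f)$, with mean $\mu^*(f)$. The gaps are $\Delta_a(f)=\mu^*(f)-f(a)$. Algorithms may randomize and know the horizon $n$. If $T_a$ counts the pulls of $a$, the regret is $R_n(f)=\sum_a\Delta_a(f)\,\mathbb E_fT_a$.

Put
$$D_a(f,g)=\tfrac12(f(a)-g(a))^2,\qquad I_\gamma(f,g)=\sum_a\gamma_aD_a(f,g).$$
Let $\xi^f_a$ be the sum of the rewards of arm $a$ minus $f(a)T_a$. The log-likelihood ratio of $f$ against $g$ is
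$$\ell_{f,g}=\sum_a\big[T_aD_a(f,g)+(f(a)-g(a))\,\xi^f_a\big]. \tag{2}$$
Let $2\delta$ be the smallest nonzero value of $|f(a)-g(a)|$ over all $f,g,a$. The iterated logarithms are
$$L_0=n,\qquad L_k=\max\{1,\ln L_{k-1}\},\qquad L_\infty=0.$$
The letters $C$ and $\eta$ denote large and small positive constants, which may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\mathcal F$ unless stated otherwise.

**Optimality up to an additive constant.** For each $n$, fix an algorithm whose total regret $\sum_fR_n(f)$ is within $1$ of the infimum. Write $R^*_n(f)$ for its regret at $f$. Neither this choice nor the equal weighting matters.

**Proposition 1.** *Let $\mathcal F$ be any finite class.*

1. *If an algorithm has $R_n(g)\le R_n^*(g)+x$ for all $g$, where $x\ge0$, then $R_n(f)\ge R_n^*(f)-C\ln(2+x)$ for all $f$.*
2. *If an algorithm is within $1$ of Bayes optimal for a prior with full support, then $R_n(f)=R_n^*(f)+O(1)$ for all $f$. The constant depends on the prior.*

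Part 1 extends the usual meaning of instance optimality. Lowering the coefficient of $\ln n$ at one instance costs a power of $n$ at another. In the same way, lowering the coefficient of $L_{k+1}$ costs a power of $L_k$. We call $R_n^*$ the optimal regret.

**The hierarchy of programs.** We define the following objects by induction on the *level* $k$, for all $f$ at once:

- a coefficient $c_k(f)$;
- a set of arms $\mathcal S_k(f)$;
- a set of competing hypotheses $\mathcal C_k(f)$;
- a set of binding hypotheses $\mathcal B_k(f)$.

Write $\mathcal S_{\le k}$ and $\mathcal S_{<k}$ for unions over levels, starting from level $0$. Begin with
$$c_0(f)=-\mu^*(f),\qquad \mathcal S_0(f)=\{a^*(f)\},\qquad \mathcal B_0(f)=\emptyset .$$
For $k\ge1$, let
$$\mathcal C_k(f)=\{g\in\mathcal F:\ g=f\text{ on }\mathcal S_{<k}(f),\ \ c_{k-1}(g)<c_{k-1}(f)\}$$
and
$$
\begin{aligned}
c_k(f)=\min_{\gamma\in\mathbb R^K}\ &\sum_a\gamma_a\Delta_a(f)\\
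\text{s.t. }\ &\gamma_{a^*(f)}=0,\qquad \gamma_a\ge0\ \text{ for } a\notin\mathcal S_{<k}(f),\\
&I_\gamma(f,g)\ge1\ \text{ for } g\in\mathcal C_k(f),\\
&I_\gamma(f,g)\ge0\ \text{ for } g\in\mathcal B_{k-1}(f).
\end{aligned}\tag{3}
$$
Let $\mathcal S_k(f)$ consist of the arms outside $\mathcal S_{<k}(f)$ that are positive in some optimal solution. Let $\mathcal B_k(f)$ consist of the hypotheses whose constraint is tight in every optimal solution.

Level 1 is the Graves–Lai program. At later levels, $\gamma_a$ may be negative on arms already in use, because new pulls can replace some of the old ones. The last constraint ensures that this exchange loses no evidence that an earlier level needs.

Lemma 10 shows that there is a *depth* $m(f)\le K-1$ with $c_k(f)>0$ for $1\le k\le m(f)$ and $c_k(f)=0$ afterwards. It also fixes an optimal solution $\gamma^k(f)$ that is positive on $\mathcal S_k(f)$. We define
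$$\Phi_n(f)=\sum_{k=1}^{m(f)}c_k(f)L_k .$$

**Pessimism at every level.** CROP rests on the fact that a hypothesis competing with $f$ promises a higher mean reward than $f$. An analogous fact holds at all levels: a hypothesis that the arms of $f$ cannot refute never has a larger cost.

**Lemma 2.** *Let $k\ge0$ and suppose $g=f$ on $\mathcal S_{\le k}(f)$. Then $c_j(g)=c_j(f)$ for $j<k$, and $c_k(g)\le c_k(f)$. If $c_k(g)=c_k(f)$, then $\mathcal S_{\le k}(f)\subseteq\mathcal S_{\le k}(g)$ and $\mathcal B_k(g)\subseteq\mathcal B_k(f)$.*

**Regular classes.** Level $k\ge1$ is *regular* if, for every $f$ and every $a\in\mathcal S_k(f)$, there are numbers $M_{ba}$ such that
$$f(a)-g(a)=\sum_{b\in\mathcal S_1(f)\cup\dots\cup\mathcal S_k(f)}M_{ba}\,D_b(f,g)\qquad\text{for all }g\in\mathcal B_k(f). \tag{4}$$
By (2), this says that the noise of arm $a$ can be offset by changing pull counts. Let $d$ be the first level that is not regular. If there is none, set $d=\infty$ and call the class *regular*.

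**Proposition 3.** *A class is regular in each of the following cases.*

1. *Each arm takes at most two values across the class.*
2. *The list obtained by writing down the distinct means of each arm, arm by arm, is algebraically independent over $\mathbb Q$.*

So we may prescribe any pattern of equalities $f(a)=g(a)$, and Lebesgue-almost every class with that pattern is regular. It matters that the pattern is kept, since these equalities are what make the regret unbounded.

## 3 Pessimism at Every Level (PEEL)

PEEL tries the hypotheses in turn. For a candidate $f$, it runs a routine Verify($f$) on fresh samples. Inside a run, $T_a$ and $\xi_a=\xi_a^f$ refer to that run only, and we drop $f$ from the notation.

For $a\in\mathcal S_k$ with $1\le k<d$, take $M_{ba}$ from (4). Set all other entries of $M$ to zero. For $b\in\mathcal S_k$ with $k\ge1$, define the *target* and the *effective count*
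$$N_b=\sum_{j=1}^m\gamma^j_bL_j+L_{\max(k,d)}^{2/3},\qquad Y_b=T_b+\sum_aM_{ba}\,\xi_a. \tag{5}$$
The last term of $N_b$ is a safety margin, which is zero for regular classes. Let $Z_b=N_b-Y_b$ be the current deficit. The constants $\beta$ and $H$ below depend only on $\mathcal F$ and are fixed in Appendix C.

> **Algorithm 1 (PEEL).** Cycle through $\mathcal F$. For the current candidate $f$, run Verify($f$). If it accepts, pull $a^*(f)$ until round $n$. If it rejects, move to the next candidate.
>
> **Verify($f$).** For $k=m,m-1,\dots,0$:
>
> **Check $k$.** Pull the arms of $\mathcal S_{\le k}$ in turn until each has $s_k=\lceil4L_{k+1}/\delta^2\rceil$ pulls. Reject as soon as the arm just pulled has $|\xi_a|>\beta+\delta T_a$.
>
> **Steer $k$** (only if $k\ge1$). Set $u=L_k$.
> - (a) While $u\ge1$ and $|Z_b-u\gamma^k_b|\le u\gamma^k_b/2$ for all $b\in\mathcal S_k$: pull each $b\in\mathcal S_k$ exactly $\lceil Z_b-u\gamma_b^k/2\rceil$ times, as one batch, and halve $u$.
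> - (b) While $Z_b>0$ for some $b\in\mathcal S_k$: pull each arm of $\mathcal S_k$ once.
> - (c) Reject if (a) and (b) have not finished within $HL_k$ pulls, or if they finish with $|\xi_a|>L_k^{3/5}$ for some $a\in\mathcal S_k$.
>
> Accept if no step has rejected.

**Why the deepest level first?** Level $k+1$ protects the pulls of level $k$. A hypothesis in $\mathcal C_{k+1}$ cannot be detected during level $k$ and would lose order $L_k$ there. Level $k+1$ ensures that it gets that far with probability at most $1/L_k$.

**Check.** A check removes the hypotheses that differ from $f$ on an arm that $f$ will use anyway. Its pulls of suboptimal arms count toward the targets, so they are free when $f$ is true.

**Steer.** With fixed pull counts, the likelihood ratios would miss their targets by about $\sqrt{\ln n}$, which exceeds every later term of (1). Steering aims the effective counts at the targets instead. Each batch corrects the noise of the previous one, and the final overshoot has bounded mean.

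## 4 Analysis

**Theorem 4.** *For every finite class, every $f\in\mathcal F$ and every $n$, PEEL has*
$$R_n(f)\le\Phi_n(f)+C\big(1+L_d^{2/3}\big).$$

The proof is in Appendix C. Together with the lower bound of Section 5, it gives our main result.

**Theorem 5.** *For every finite class and every $f\in\mathcal F$,*
$$R_n^*(f)=\sum_{k=1}^{m(f)}c_k(f)L_k+O\big(1+L_d^{2/3}\big).$$
*In particular, $R_n^*(f)=\Phi_n(f)+O(1)$ for every regular class.*

*Proof.* Let $\varepsilon=1+L_d^{2/3}$, $p=\min(d,K)$ and $\Phi^p_n=\sum_{k=1}^pc_kL_k$. Then $0\le\Phi_n-\Phi_n^p\le C\varepsilon$. Theorem 4 and the definition of $R_n^*$ give
$$\sum_f\big(R_n^*(f)-\Phi^p_n(f)\big)\le C\varepsilon.$$
Let $x$ be the positive part of the largest summand. By Theorem 7, every summand is at least $-C\ln(2+x)$. Hence $x\le C\varepsilon+C\ln(2+x)$, so $x=O(\varepsilon)$ and every summand is $O(\varepsilon)$. ∎

For a regular class, Proposition 1 now shows that the optimal Bayes regret under any prior $\pi$ with full support is $\sum_f\pi(f)\Phi_n(f)+O(1)$. PEEL attains it without knowing $\pi$, after solving at most $K|\mathcal F|$ linear programs.

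**Example: the class of Jun and Zhang.** The lower bound of [1] uses
$$f_1=(1,1+\epsilon,0,0),\quad f_2=(1,1-\epsilon,\Lambda,0),\quad f_3=(1,1-\epsilon,\Lambda,r\Lambda).$$
Take $0<\Lambda<r\Lambda<1$ and $\epsilon$ small. Each arm takes at most two values, so the class is regular.

To refute $f_1$, hypothesis $f_2$ uses arm 3, while $f_3$ uses the cheaper arm 4. Since $f_3=f_2$ on arms 1 and 3, we have $\mathcal C_2(f_2)=\{f_3\}$. Therefore
$$R_n^*(f_2)=\frac{2(1-\Lambda)}{\Lambda^2}\ln n+\frac{2}{r^2\Lambda^2}\ln\ln n+O(1).$$
By Corollary 8, an optimal algorithm pulls arm 4 under $f_2$ exactly $2(r\Lambda)^{-2}\ln\ln n+O(1)$ times in expectation. The bound in [1] applies to a wider family of algorithms, but has $6/5$ in place of $2$ and concerns the largest of three pull counts.

**Example: ladders.** The hierarchy does not stop at $\ln\ln n$.

**Proposition 6.** *For every $m\ge1$ and all $p_1,\dots,p_m>0$, there is a regular class with $m+1$ arms and $m+1$ hypotheses that contains an $f$ with $R_n^*(f)=\sum_{k=1}^mp_kL_k+O(1)$.*

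In particular, the bound $m\le K-1$ is sharp.

## 5 Lower bound: Necessity of every term

**Theorem 7.** *Let $\mathcal F$ be any finite class, let $1\le p\le\min(d+1,K)$, and put $\Phi^p_n=\sum_{k=1}^pc_kL_k$. If an algorithm has $R_n(g)\le\Phi^p_n(g)+x$ for all $g\in\mathcal F$, where $x\ge0$, then*
$$R_n(f)\ge\Phi^p_n(f)-C\ln(2+x)\qquad\text{for all }f\in\mathcal F.$$

The proof is in Appendix D. The difficulty is that it must detect a waste of order $L_k$, while the realized regret fluctuates by order $\sqrt{\ln n}$. We add a mean-zero term, built from the dual solutions of (3), that cancels these fluctuations. Lemma 2 shows that the same correction works for $f$ and for its competitors.

The proof also shows which arms an optimal algorithm pulls.

**Corollary 8.** *Let $\mathcal F$ be regular, and suppose $R_n(g)\le\Phi_n(g)+O(1)$ for all $g$. Then for every $f$, with $m=m(f)$:*

1. *$\mathbb E_fT_a=O(1)$ for $a\notin\mathcal S_{\le m}$.*
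2. *$\sum_{a\in\mathcal S_k}\mathbb E_fT_a=\Theta(L_k)$ for $1\le k\le m$.*
3. *If the vectors $(D_a(f,g))_{g\in\mathcal B_m}$, $a\in\mathcal S_1\cup\dots\cup\mathcal S_m$, are linearly independent, then $\mathbb E_fT_a=\sum_k\gamma^k_aL_k+O(1)$ for every $a\ne a^*(f)$.*

Knowing the horizon is necessary for this precision.

**Proposition 9.** *Let $\mathcal F$ be regular, with $c_1(f)>0$ for some $f$. For every algorithm that does not know the horizon, and all large $n$,*
$$\max_{t\le n}\,\max_{h\in\mathcal F}\big(R_t(h)-\Phi_t(h)\big)\ge\eta\ln\ln n .$$

## 6 Discussion

**Irregular classes.** When $d<\infty$, the optimal regret is still defined up to $O(1)$, but we identify it only up to $O(L_d^{2/3})$. Square-root corrections are known in sequential testing when several alternatives are equally close [15]. We therefore do not expect (1) to be complete for every class, and we do not claim that the exponent $2/3$ is sharp.

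**The constant term.** Our constants depend on $\mathcal F$ and can be very large. CROP is anytime and has explicit constants that need not scale with $K$, and our results do not supersede it in these respects. It remains open to combine the exact expansion with a good explicit bound on the constant.

# Appendix

## A Related work

**First-order optimality.** The leading term is due to [2] for finite classes and to [3] in general. The later algorithms [4–7] leave a remainder of $o(\ln n)$ or a factor $1+\epsilon$. Wagenmaker and Foster [7] introduce a complexity measure for the cost of learning a good allocation, with upper and lower bounds, but they do not determine lower-order coefficients. Bounded regret, which is depth zero here, is studied in [9].

**Lower-order terms.** The closest work is [1]. Our set $\mathcal C_2$ refines its notion of conflicting allocations, and Lemma 2 extends its use of pessimism. For unstructured bandits, terms of order $\ln\ln n$ appear in [10, 11]. We know of no earlier work that determines the optimal regret of finite structured bandits up to $O(1)$ when that regret is unbounded.

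**Sequential analysis.** Optimality of Bayes risk up to the cost of a bounded number of observations goes back to Lorden [12]. Keener [13] and Lalley and Lorden [14] study second-order efficiency when experiments can be chosen. The idea of steering likelihood ratios so that they reach their thresholds together comes from that work, and Lemma 11 is a simple batched version of it. Guessing an instance and then verifying it is also standard [6, 8].

## B Details of the arguments

### B.1 Proof of Proposition 1

Take two algorithms whose regret vectors $\rho,\rho'\in\mathbb R^{\mathcal F}$ differ by at most $D$ in each coordinate. Merge them as follows. Pull each arm $s=\lceil2\delta^{-2}\ln(2+D)\rceil$ times, and let $\hat f$ be a hypothesis nearest to the empirical means in the maximum norm. Then run, from scratch, whichever algorithm has the smaller regret at $\hat f$, stopping at round $n$.

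We have $\mathbb P_f(\hat f\ne f)\le2Ke^{-s\delta^2/2}\le2K/(2+D)$. So the merged algorithm has regret at most $\min\{\rho(f),\rho'(f)\}+C\ln(2+D)$ at every $f$.

For part 1, merge the given algorithm with the one that defines $R_n^*$. Let $y=\max_f(R_n^*(f)-R_n(f))_+$, so that we may take $D=x+y$. The merged total regret is at most $\sum_fR_n^*(f)-y+C\ln(2+x+y)$. It is also at least $\sum_fR_n^*(f)-1$. Hence $y\le C\ln(2+x)$.

For part 2, let $\pi$ be the prior and $x=\max_f(R_n(f)-R_n^*(f))_+$. By part 1,
$$1\ge\sum_f\pi(f)\big(R_n(f)-R_n^*(f)\big)\ge x\min_f\pi(f)-C\ln(2+x).$$
Thus $x$ is bounded, and part 1 gives the other direction. ∎

### B.2 The programs

Fix $f$ and drop it from the notation. Define the reduced cost $r_a(\lambda)=\Delta_a-\sum_g\lambda_gD_a(f,g)$. The dual of (3) maximizes $\sum_{g\in\mathcal C_k}\lambda_g$ over $\lambda\ge0$ supported on $\mathcal B_{k-1}\cup\mathcal C_k$. Its constraints are $r_a(\lambda)=0$ on $\mathcal S_{<k}$ and $r_a(\lambda)\ge0$ elsewhere.

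We use the Goldman–Tucker theorem [16]. If a linear program and its dual are feasible, they have a pair of optimal solutions in which, for each inequality constraint (sign constraints included), exactly one of the slack and the multiplier is positive. Let $(\gamma^k,\lambda^k)$ be such a pair at level $k$. Put $\gamma^0=0$, $\lambda^0=0$ and $r^k=r(\lambda^k)$.

**Lemma 10.** *These pairs exist, the sets $\mathcal C_k$ are disjoint, and the following hold.*

1. *$\gamma^k$ vanishes outside $\mathcal S_1\cup\dots\cup\mathcal S_k$ and, for $k\ge1$, is positive on $\mathcal S_k$. The vector $r^k$ vanishes on $\mathcal S_{\le k}$ and is positive elsewhere. The support of $\lambda^k$ is $\mathcal B_k$.*
2. *Every $g\in\mathcal C_k$ differs from $f$ on $\mathcal S_k$. There is $m\le K-1$ such that $\mathcal C_k\neq\emptyset$ and $c_k>0$ for $1\le k\le m$. For $k>m$ we have $\mathcal C_k=\emptyset$, $\mathcal S_k=\emptyset$, $\mathcal B_k=\mathcal B_m$ and $c_k=0$.*
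3. *For $g\in\mathcal C_j$, let $e(g)$ be the first $i\ge j$ with $g\notin\mathcal B_i$, or $\infty$ if there is none. Then $I_{\gamma^i}(f,g)=\mathbf 1\{i=j\}$ for $i<e(g)$, and $I_{\gamma^i}(f,g)>\mathbf 1\{i=j\}$ for $i=e(g)$.*
4. *$\sum_{g\in\mathcal C_j}\lambda^k_g=c_j$ for $1\le j\le k$.*

*Proof.* We induct on $k$, for all $f$ at once. Part 1 is clear at level 0.

Members of $\mathcal C_1,\dots,\mathcal C_{k-1}$ differ from $f$ on $\mathcal S_{<k}$. So $\mathcal C_k$ is disjoint from these sets and from $\mathcal B_{k-1}$. A large constant on all arms except $a^*$ is primal feasible. The vector $\lambda^{k-1}$ is dual feasible with value $0$. Hence the pair exists and $c_k\ge0$. Complementary slackness holds between $\lambda^k$ and every primal optimum, which gives part 1.

A hypothesis $g\in\mathcal C_k$ has $I_{\gamma^k}(f,g)\ge1$ and agrees with $f$ on $\mathcal S_{<k}$, so it differs on $\mathcal S_k$. Adding a small mass at $g$ to $\lambda^{k-1}$ preserves dual feasibility, so $c_k>0$.

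If $\mathcal C_k$ is empty, then $\lambda^{k-1}$ is dual optimal. This gives $c_k=0$, $\mathcal S_k=\emptyset$ and $\mathcal B_k=\mathcal B_{k-1}$. Since $c_k(g)\ge0$ for all $g$, the set $\mathcal C_{k+1}$ is then empty too. The sets $\mathcal S_0,\dots,\mathcal S_m$ are nonempty and disjoint, so $m\le K-1$.

For part 3, note that $\mathcal B_i\subseteq\mathcal B_{i-1}\cup\mathcal C_i$. Hence $g\in\mathcal B_i$ exactly when $j\le i<e(g)$, and at these levels its constraint is tight. At level $e(g)$ its constraint is present and slack. For $i<j$, the hypothesis $g$ agrees with $f$ on the support of $\gamma^i$.

For part 4, $r^k$ vanishes on the support of $\gamma^j$. Therefore
$$c_j=\sum_a\gamma^j_a\Delta_a=\sum_{g\in\mathcal B_k}\lambda^k_gI_{\gamma^j}(f,g)=\sum_{g\in\mathcal C_j}\lambda^k_g,$$
where the last step uses part 3. ∎

### B.3 Proof of Lemma 2

For $k=0$, we have $\mu^*(g)\ge g(a^*(f))=\mu^*(f)$. Equality forces $a^*(g)=a^*(f)$, because best arms are unique.

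Let $k\ge1$ and assume the lemma at lower levels. For $j<k$ it gives $c_j(g)\le c_j(f)$. A strict inequality would put $g$ in $\mathcal C_{j+1}(f)$. This contradicts Lemma 10(2), since $g=f$ on $\mathcal S_{j+1}(f)$. So $c_j(g)=c_j(f)$ and $\mathcal S_{\le j}(f)\subseteq\mathcal S_{\le j}(g)$ for all $j<k$. From the definition of the competing sets,
$$\mathcal C_j(g)\subseteq\mathcal C_j(f)\qquad\text{for }1\le j\le k.$$

Take $t>0$ small and put $v=\sum_{j=1}^kt^j\gamma^j(f)$. By Lemma 10, $v$ is positive on $\mathcal S_1(f)\cup\dots\cup\mathcal S_k(f)$ and zero elsewhere. Also, for $h\in\mathcal C_j(f)$ with $j\le k$, we have $I_v(f,h)\ge t^j$, with equality exactly when $h\in\mathcal B_k(f)$.

On the support of $v$, the hypotheses $f$ and $g$ have the same means and the same gaps. Hence
$$\sum_{j=1}^kt^jc_j(f)=\sum_av_a\Delta_a(g)=\sum_av_ar^k_a(g)+\sum_h\lambda^k_h(g)\,I_v(f,h).$$
Subtract $\sum_{j=1}^kt^jc_j(g)$ and use Lemma 10(4) for $g$:
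$$t^k\big(c_k(f)-c_k(g)\big)=\sum_av_ar^k_a(g)+\sum_{j=1}^k\sum_{h\in\mathcal C_j(g)}\lambda^k_h(g)\big(I_v(f,h)-t^j\big).$$
Every term on the right is nonnegative, so $c_k(g)\le c_k(f)$. In the case of equality every term is zero, which gives both inclusions. ∎

### B.4 Proof of Proposition 3

Fix $f$, $k\ge1$ and $a\in\mathcal S_k(f)$.

In case 1, if arm $a$ has a second value $w\ne f(a)$, take $M_{aa}=2/(f(a)-w)$ and $M_{ba}=0$ for $b\ne a$. If it has only one value, take all $M_{ba}=0$.

In case 2, let $\theta$ be the list of means. Consider the linear system
$$\sum_{b\in\mathcal S_1\cup\dots\cup\mathcal S_k}\gamma_bD_b(f,g)=\mathbf 1\{g\in\mathcal C_k\}\qquad(g\in\mathcal B_k).$$
Its coefficients lie in the field $\mathbb Q(\theta)$. It has a real solution with $\gamma_a\ne0$, namely $\gamma^k$. By Gaussian elimination it has such a solution $\gamma$ in $\mathbb Q(\theta)$.

By algebraic independence, the equations are then identities of rational functions in $\theta$. Let $\partial$ be the derivative with respect to the entry of $\theta$ that represents $f(a)$. We have $\partial D_b(f,g)=0$ for $b\ne a$, and $\partial D_a(f,g)=f(a)-g(a)$. The latter also holds when $g(a)=f(a)$, as both sides vanish. Differentiating the system gives
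$$\gamma_a\,(f(a)-g(a))=-\sum_b(\partial\gamma_b)\,D_b(f,g)\qquad(g\in\mathcal B_k).$$
Dividing by $\gamma_a$ gives (4). ∎

### B.5 Proof of Proposition 6

Let $P_k=p_1+\dots+p_k$, with $P_0=0$. For $1\le k<m$, choose $q_k\in(P_{k-1},P_k)$ different from $p_{k+1}$, and put $\theta_k=q_k/p_{k+1}$. Put $\theta_0=-1$ and $w_j=2/\big((1-\theta_{j-1})^2p_j\big)$ for $1\le j\le m$.

The arms are $0,\dots,m$. Let $f(0)=0$ and $f(j)=-w_j$. For $0\le k<m$, let $g_k$ equal $f$ except that $g_k(k+1)=-\theta_kw_{k+1}$. Each arm takes at most two values, so the class is regular. Note that $D_j(f,g_{j-1})=w_j/p_j$.

We claim the following for $j=1,\dots,m$. Each $h\in\{g_{j+1},\dots,g_{m-1},f\}$ has
$$c_j(h)=p_j,\qquad \mathcal S_j(h)=\{j\},\qquad \mathcal B_j(h)=\{g_0,\dots,g_{j-1}\},$$
while $c_j(g_j)<p_j$ if $j<m$.

Assume the claim at levels below $j$, and let $h\in\{g_j,\dots,g_{m-1},f\}$. The hypotheses that agree with $h$ on arms $0,\dots,j-1$ are $g_{j-1},\dots,g_{m-1},f$. Only $g_{j-1}$ has a smaller $c_{j-1}$. (For $j=1$, this is because only $g_0$ has a positive best mean.) So $\mathcal C_j(h)=\{g_{j-1}\}$.

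The dual constraints at level $j$ are $\lambda_{g_{i-1}}=p_i$ for $i<j$ and $\lambda_{g_{j-1}}\le p_j$. If $h=g_k$, arm $k+1$ adds the constraint $\sum_g\lambda_g\le q_k$.

- If $h=f$, or $h=g_k$ with $k>j$, the unique dual optimum is $(p_1,\dots,p_j)$. The added constraint is slack because $q_k>P_j$.
- If $h=g_j$, the value is $q_j-P_{j-1}<p_j$.

This proves the claim, and Theorem 5 gives the result. ∎

## C Upper bound proof

We may assume that $n$ exceeds a constant depending on $\mathcal F$, since smaller $n$ are absorbed into $C$. In particular $L_{k+1}=\ln L_k$ at every level used.

### C.1 Steering

**Lemma 11.** *Suppose Verify($f$) reaches Steer $k$, and the true hypothesis agrees with $f$ on $\mathcal S_k$. Run steps (a) and (b) without the limit in (c). For a suitable constant $H$, conditionally on the past:*

- *the final overshoot $\sum_{b\in\mathcal S_k}(Y_b-N_b)$ has mean at most $C$;*
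- *more than $HL_k$ pulls are used with probability at most $C/L_k$.*

*Proof.* Let $Z=(Z_b)_{b\in\mathcal S_k}$, and let $\gamma$ be the restriction of $\gamma^k$ to $\mathcal S_k$. A pull of $a\in\mathcal S_k$ lowers $Z_b$ by $\mathbf 1\{a=b\}+M_{ba}\zeta$, where $\zeta$ is a fresh standard Gaussian.

At the start, $N_b=\gamma_bL_k+o(L_k)$. The count $Y_b$ involves only arms of level at least $k$. Since the run has not rejected, $|Y_b|\le CL_{k+1}$. So the condition in (a) holds initially.

Let $u_i=2^{-i}L_k$, let $Z^i$ be the deficit after $i$ batches, and let $\tau\ge1$ be the number of batches. On $\{\tau\ge i\}$ we have $u_i\ge1/2$, and batch $i$ has at most $Cu_i$ pulls. Given the earlier batches, $Z^i-u_i\gamma$ is a rounding error of size at most $1$ plus a centered Gaussian vector with variances at most $Cu_i$. Hence
$$\mathbb E\big[\|Z^i\|^2;\ \tau\ge i\big]\le Cu_i^2,\qquad \mathbb P(\tau=i)\le Ce^{-\eta u_i}.$$
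The second bound is trivial for bounded $u_i$ and is a Gaussian tail bound otherwise. By Cauchy–Schwarz,
$$\mathbb E\|Z^\tau\|\le\sum_{i:\,u_i\ge1/2}Cu_ie^{-\eta u_i/2}\le C .$$

Let $\nu$ be the number of sweeps in (b). After $s$ sweeps, coordinate $b$ equals $Z^\tau_b-s$ plus a centered Gaussian of variance at most $Cs$. So $\mathbb P(\nu>s\mid Z^\tau)\le Ce^{-\eta s}$ for $s\ge2\|Z^\tau\|$, and $\mathbb E\nu\le C$.

By Wald's identity, the mean overshoot in coordinate $b$ is $\mathbb E\nu-\mathbb EZ^\tau_b\le C$. The total number of pulls is at most $CL_k+K\nu$, so Markov's inequality gives the second claim. ∎

### C.2 Lemmas on the execution of Verify

Consider one run of Verify($f$) when the truth is $g$. Think of each arm's rewards as an infinite i.i.d. sequence, and let $\xi_a(s)$ be the value of $\xi_a$ after $s$ pulls. Let $\sigma_a$ be the first $s$ with $|\xi_a(s)|>\beta+\delta s$. Chernoff's bound with parameter $\delta$ gives
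$$
\begin{aligned}
\mathbb P_g(\sigma_a=s)&\le2e^{-\beta\delta-\delta^2s/2}&&\text{if }g(a)=f(a),\\
\mathbb P_g(\sigma_a>s)&\le e^{\beta\delta-\delta^2s/2}&&\text{if }g(a)\ne f(a).
\end{aligned}\tag{6}
$$
Fix $\beta$ so that the first bound, summed over all $a$ and $s\ge1$, is at most $1/4$.

All check pulls of an arm come before its steering pulls. An arm $b\in\mathcal S_k$ with $k\ge1$ is never pulled after Steer $k$. Its effective count does not change after that point either, because $M_{ba}=0$ for $a\in\mathcal S_{<k}$.

**Lemma 12.** *Let $A$ be the event that the run accepts.*

1. *If $g$ differs from $f$ on $\mathcal S_{\le k}$, where $0\le k\le m$, the run passes Check $k$ with probability at most $C/L_k^2$.*
2. *The run rejects in Steer $k$ with probability at most $C/L_k$.*
3. *$\mathbb P_f(A)\ge1/2$.*
4. *$\mathbb E_g\big[\sum_aT_a;\ A^c\big]\le C$.*
5. *$\mathbb E_gT_b\le N_b\,\mathbb P_g(A)+C$ for every $b\in\mathcal S_1\cup\dots\cup\mathcal S_m$.*

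*Proof.* Part 1 is the second line of (6) with $s=s_k$.

Part 2 follows from part 1 if $g$ differs from $f$ on $\mathcal S_{\le k}$. Otherwise Lemma 11 bounds the chance of exceeding the pull limit. For $a\in\mathcal S_k$, the Gaussian maximal inequality gives
$$\mathbb P_g\Big(\max_{s\le s_k+HL_k}|\xi_a(s)|>L_k^{3/5}\Big)\le2\exp\big(-\eta L_k^{1/5}\big)\le C/L_k .$$

Part 3 follows from the choice of $\beta$ and part 2, as $n$ is large.

For part 4, a run that rejects in Steer $k$ has length at most $CL_k$. By part 2, such runs contribute at most $C$.

Now suppose arm $a$ causes a rejection in Check $k$ at its $s$-th pull, so that $\sigma_a=s$. The length of the run is at most $Ks+CL_{k+1}\mathbf 1\{k<m\}$. If $k<m$, then $s>s_{k+1}$, and therefore $L_{k+1}\le e^{\delta^2s/4}$. In either case the length is at most $Ce^{\delta^2s/4}$. By (6), such runs contribute at most $\sum_sCe^{-\delta^2s/4}\le C$.

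For part 5, we first note that $\mathbb E_gT_a\le C$ whenever $g(a)\ne f(a)$. The check pulls of such an arm number at most $\sigma_a$, which has bounded mean. If the arm has level $j\ge1$, its steering pulls have mean at most $HL_j\cdot C/L_j^2$, by part 1.

The run has bounded length, so Wald's identity gives $\mathbb E_g\xi_a=(g(a)-f(a))\,\mathbb E_gT_a=O(1)$ for every arm. Hence
$$\mathbb E_gT_b\le\mathbb E_gY_b+C .$$

Next, $|\xi_a|\le CT_a+\Xi_a$, where
$$\Xi_a=\sup_{s\ge0}\big(|\xi_a(s)-(g(a)-f(a))s|-s\big).$$
This variable satisfies $\mathbb P_g(\Xi_a>y)\le2e^{-2y}$. With part 4, we get $\mathbb E_g[Y_b;A^c]\le C$.

It remains to show $\mathbb E_g[Y_b-N_b;A]\le C$. Let $b\in\mathcal S_k$. If $g=f$ on $\mathcal S_{\le k}$, this is Lemma 11. Otherwise, $Y_b\le CL_k$ on $A$, and $\mathbb P_g(A)\le C/L_k^2$ by part 1. ∎

**Lemma 13.** *If $g\in\mathcal C_j(f)$, then $\mathbb P_g(A)\le1/L_{j-1}$.*

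*Proof.* We show that $\ell_{f,g}\ge L_j$ on $A$. The lemma then follows from $\mathbb P_g(A)=\mathbb E_f[e^{-\ell_{f,g}};A]$.

By (2) and (5), with sums over $\mathcal S_1\cup\dots\cup\mathcal S_m$,
$$\ell_{f,g}=\sum_bY_bD_b(f,g)+\sum_a\omega_a\xi_a,\qquad \omega_a=f(a)-g(a)-\sum_bM_{ba}D_b(f,g).$$

Let $e=e(g)$ and $i=\min\{e,\max(j,d)\}$. Consider $a\in\mathcal S_k$. If $k<j$, then $\omega_a=0$ because $g=f$ on $\mathcal S_{<j}$. If $j\le k<\min(e,d)$, then $\omega_a=0$ by (4). So only levels $k\ge i$ contribute to the second sum. On $A$, step (c) shows that this sum is at least $-CL_i^{3/5}$.

On $A$ we also have $Y_b\ge N_b$ for all $b$. By Lemma 10(2) and 10(3),
$$\sum_bN_bD_b(f,g)\ge L_j+\eta L_e+\eta L_{\max(j,d)}^{2/3}.$$
If $i$ is finite, one of the last two terms exceeds $CL_i^{3/5}$ for large $n$. If $i=\infty$, the second sum is zero. In both cases $\ell_{f,g}\ge L_j$. ∎

### C.3 Proof of Theorem 4

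Let $g$ be the truth and put $\varepsilon=1+L_d^{2/3}$. Imagine that the runs continue past round $n$ until one accepts. Charge each run of Verify($f$) the regret of its pulls, except that an accepting run is charged for exactly $n$ pulls of $a^*(f)$. The total charge bounds the regret of PEEL.

By Lemma 12(4) and 12(5), the mean charge of one run is at most $\mathbb P_g(A)\,\Gamma+C\varepsilon$, where
$$\Gamma=n\Delta_{a^*(f)}(g)+\sum_{j=1}^{m(f)}L_j\sum_b\gamma^j_b(f)\Delta_b(g).$$
We claim that
$$\mathbb P_g(A)\,\big(\Gamma-\Phi_n(g)\big)\le C. \tag{7}$$

If $g$ differs from $f$ on $a^*(f)$, or if $g\in\mathcal C_1(f)$, then $\mathbb P_g(A)\le C/n$ by Lemma 12(1) or Lemma 13. Since $\Gamma\le Cn$, this gives (7).

Otherwise $\mu^*(g)=\mu^*(f)$. Let $m=m(f)$, and let $k\in\{0,\dots,m\}$ be the largest level such that $g=f$ on $\mathcal S_{\le k}(f)$. The gaps of $f$ and $g$ agree on these arms, so
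$$\Gamma\le\sum_{j=1}^kc_j(f)L_j+CL_{k+1}\mathbf 1\{k<m\}.$$
By Lemma 2, $c_j(g)=c_j(f)$ for $j<k$, and there are two cases.

- *$c_k(g)=c_k(f)$.* Then $\Gamma-\Phi_n(g)\le CL_{k+1}\mathbf 1\{k<m\}$. If $k<m$, Lemma 12(1) at level $k+1$ gives $\mathbb P_g(A)\le C/L_{k+1}^2$.
- *$c_k(g)<c_k(f)$.* Then $\Gamma-\Phi_n(g)\le CL_k$. Also $g\in\mathcal C_{k+1}(f)$, so Lemma 13 gives $\mathbb P_g(A)\le1/L_k$.

This proves (7).

Let $\alpha_i$ be the acceptance probability of the $i$-th run, and let $q_i$ be the probability that this run takes place. The runs use independent samples. By Lemma 12(3), each full cycle through $\mathcal F$ accepts with probability at least $1/2$. Hence $\sum_iq_i\alpha_i=1$ and $\sum_iq_i\le2|\mathcal F|$. Therefore
$$R_n(g)\le\sum_iq_i\big(\alpha_i\Phi_n(g)+C\varepsilon\big)\le\Phi_n(g)+C\varepsilon. \qquad∎$$

## D Lower bound

### D.1 Proof of Theorem 7

We may again assume that $n$ is large. All counts and likelihood ratios now refer to the whole history of $n$ rounds.

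For $g\in\mathcal C_j(f)$, put $b_{f,g}=L_j$. Define the *missing evidence*
$$U_f=\sum_{j=1}^p\sum_{g\in\mathcal C_j(f)}(b_{f,g}-\ell_{f,g})_+,$$
and put $u=\max_f\mathbb E_fU_f$ and $z=1+x+u$. We will show that $u\le C\ln(2+x)$.

**Step 1: a corrected regret.** For $0\le k\le p$, let $\kappa^k_a(f)=\sum_g\lambda^k_g(f)\,(f(a)-g(a))$ and
$$
\begin{aligned}
J^k_f&=\sum_ar^k_a(f)\,T_a+\sum_g\lambda^k_g(f)\,(\ell_{f,g}-b_{f,g})\\
&=\sum_a\Delta_a(f)\,T_a+\sum_a\kappa^k_a(f)\,\xi^f_a-\sum_{j=1}^kc_j(f)L_j .
\end{aligned}\tag{8}
$$
The two lines agree by (2) and Lemma 10(4). Write $J_f=J_f^p$ and $\kappa=\kappa^p$.

The first line of (8) gives $J_f\ge-CU_f$. The second gives $\mathbb E_fJ_f=R_n(f)-\Phi^p_n(f)\le x$. Hence, for every $f$,
$$R_n(f)-\Phi_n^p(f)\ge-Cu,\qquad \mathbb E_f(J_f)_+\le Cz. \tag{9}$$
In the same way, $\mathbb E_fJ_f^{k-1}\le x+CL_k$ for $1\le k\le p$. Since $r^{k-1}$ is positive outside $\mathcal S_{<k}$,
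$$\sum_{a\notin\mathcal S_{<k}(f)}\mathbb E_fT_a\le C(L_k+z). \tag{10}$$
This also holds for $k=0$, where $\mathcal S_{<0}=\emptyset$ and the left side is $n$.

For the remaining steps, fix $f$, a level $0\le k<p$, and $g\in\mathcal C_{k+1}(f)$.

**Step 2: the large fluctuations cancel.** We claim that $\kappa_a(g)=\kappa_a(f)$ for every $a\in\mathcal S_{<k}(f)$.

There is nothing to prove if $k=0$. If $k\ge1$, Lemma 2 gives $a^*(g)=a^*(f)$. Both coefficients vanish on this arm, because every competitor of $f$ or $g$ has the same mean there.

Now let $a\in\mathcal S_i(f)$ with $1\le i<k$. Level $i$ is regular, since $i\le p-2<d$. So the identity
$$f(a)-h(a)=\sum_bM_{ba}D_b(f,h)$$
holds for $h\in\mathcal B_i(f)$. It also holds, with both sides zero, whenever $h=f$ on $\mathcal S_{\le i}(f)$.

Every $h\in\mathcal B_p(f)$ is of one of these two kinds, because it lies in $\mathcal B_i(f)$ or in some $\mathcal C_j(f)$ with $j>i$. The same is true of every $h\in\mathcal B_p(g)$. Indeed, $c_i(g)=c_i(f)$, so Lemma 2 at level $i$ gives $\mathcal B_i(g)\subseteq\mathcal B_i(f)$ and $\mathcal S_{\le i}(f)\subseteq\mathcal S_{\le i}(g)$.

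Sum the identity against $\lambda^p(f)$, and separately against $\lambda^p(g)$. On $\mathcal S_{\le i}(f)$, the two hypotheses have the same means and gaps, and both $r^p(f)$ and $r^p(g)$ vanish. Hence
$$\kappa_a(f)=\sum_bM_{ba}\Delta_b(f)=\kappa_a(g).$$

**Step 3: histories typical of $f$ are wasteful under $g$.** We have $\sum_a\Delta_a(f)T_a=-c_0(f)L_0-\sum_af(a)T_a$. So (8) gives, on every history,
$$J_g-J_f=\sum_{j=0}^p\big(c_j(f)-c_j(g)\big)L_j+\sum_a\Big[(f(a)-g(a))T_a+\kappa_a(g)\xi^g_a-\kappa_a(f)\xi^f_a\Big].$$
By Lemma 2 and the definition of $\mathcal C_{k+1}(f)$, the first sum is at least $2\eta L_k$ for large $n$.

For the second sum, use $\xi^g_a=\xi^f_a+(f(a)-g(a))T_a$. There are three kinds of arms:

- for $a\in\mathcal S_{<k}(f)$, the bracket is zero by Step 2;
- for $a\in\mathcal S_k(f)$, it is $O(|\xi^f_a|)$;
- for all other arms, it is $O(T_a+|\xi^f_a|)$.

Since $J_f\ge-CU_f$, we obtain
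$$J_g\ge2\eta L_k-V,\qquad V=C\Big(U_f+\sum_{a\notin\mathcal S_{\le k}(f)}T_a+\sum_{a\notin\mathcal S_{<k}(f)}|\xi^f_a|\Big).$$
Wald's second identity gives $\mathbb E_f|\xi^f_a|\le(\mathbb E_fT_a)^{1/2}$. By (10) at levels $k$ and $k+1$, it follows that $\mathbb E_fV\le C(z+\sqrt{L_k})$.

Let $G=\{V\le\eta L_k\}$. On $G$ we have $J_g\ge\eta L_k$. Apply Markov's inequality to $V$ under $f$, and to $(J_g)_+$ under $g$ using (9):
$$\mathbb P_f(G^c)\le\frac{C(z+\sqrt{L_k})}{L_k},\qquad \mathbb P_g(G)\le\frac{Cz}{L_k}.$$

**Step 4: change of measure.** Write $\ell=\ell_{f,g}$ and $b=b_{f,g}=\ln L_k$. Then $\mathbb E_f[e^{b-\ell};G]=L_k\,\mathbb P_g(G)\le Cz$. By Jensen's inequality,
$$\mathbb E_f[(b-\ell)_+;G]\le\mathbb E_f\ln\big(1+e^{b-\ell}\mathbf 1_G\big)\le\ln(1+Cz).$$
On $G^c$, use $(b-\ell)_+\le b+e^{-\ell}$ and $\mathbb E_fe^{-\ell}=1$:
$$\mathbb E_f[(b-\ell)_+;G^c]\le C+(\ln L_k)\min\{1,Cz/L_k\}\le C+\ln z.$$
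The last step uses $(\ln y)\min\{1,w/y\}\le1+\ln w$ for $y,w\ge1$.

Summing over $k$ and $g$, and maximizing over $f$, gives $u\le C\ln(2+x+u)$. Hence $u\le C\ln(2+x)$, and the first inequality in (9) proves the theorem. ∎

The first line of (8) and the bound on $u$ also give
$$\mathbb E_f\Big[\sum_ar^p_a(f)T_a+\sum_g\lambda^p_g(f)\,|\ell_{f,g}-b_{f,g}|\Big]\le x+Cu\le C(1+x). \tag{11}$$

### D.2 Proof of Corollary 8

Take $p=K$ and $x=O(1)$, so that $u$ and $z$ are bounded. Part 1 follows from (11) and Lemma 10(1).

The upper bound in part 2 is (10). For the lower bound, take $g\in\mathcal C_k(f)$. Then
$$\sum_aD_a(f,g)\,\mathbb E_fT_a=\mathbb E_f\ell_{f,g}\ge L_k-u.$$
Arms in $\mathcal S_{<k}$ contribute nothing to this sum. Arms outside $\mathcal S_{\le k}$ contribute $O(L_{k+1})$, by (10). So the arms of $\mathcal S_k$ contribute $L_k-O(L_{k+1})$ or more.

For part 3, (11) and part 1 give
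$$\sum_{a\in\mathcal S_1\cup\dots\cup\mathcal S_m}D_a(f,g)\,\mathbb E_fT_a=b_{f,g}+O(1)\qquad(g\in\mathcal B_m).$$
By Lemma 10(3), the vector $\sum_k\gamma^kL_k$ solves these equations exactly. Linear independence gives the claim. ∎

### D.3 Proof of Proposition 9

Let $x$ be the positive part of the maximum in the statement. We may assume $x\le\ln\ln n$.

Among the hypotheses with $c_1>0$, choose $f$ with the largest best mean. By Lemma 10(4), some $g\in\mathcal C_1(f)$ has $\lambda^K_g(f)>0$. Since $\mu^*(g)>\mu^*(f)$, we have $c_1(g)=0$. Hence $\Phi_n(g)=0$ and $R_n(g)\le x$.

Let $t\in[\sqrt n,n]$ be a power of two. Apply (11) at horizon $t$ with $p=K$, and note that $R_t(f)\le C\ln n$. By Markov's inequality, with $\mathbb P_f$-probability at least $1/2$ both of the following hold:

- $\ell_{f,g}\le\ln t+C(1+x)$ at round $t$;
- $a^*(f)$ is pulled at least $t/4$ times in rounds $t/2+1,\dots,t$.

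Under $g$, this event has probability at least $e^{-C(1+x)}/(2t)$, and $a^*(f)$ is suboptimal. So these rounds contribute at least $\eta e^{-Cx}$ to $R_n(g)$.

Summing over $t$ gives $x\ge\eta e^{-Cx}\ln n$. This forces $x\ge\eta\ln\ln n$ for large $n$. ∎
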